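# Size of Approximate Projections for Chance-Constrained Multi-Area Reserve Sizing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Eliminating the flows from the multi-area reserve sizing problem leaves one pair of inequalities for each connected set of zones. We determine how many inequalities are needed if a constant margin $\alpha$ on reserves and line capacities is accepted. We use the transportation model with symmetric limits, and the inequalities may depend on the given reserves and line capacities. For every fixed $\alpha$, we construct $n$-zone networks that need $2^{\Omega(n)}$ inequalities, even with arbitrary coefficients. With $\exp(n^{1-\gamma})$ inequalities, for fixed $\gamma>0$, the worst-case margin is still $\Omega((\log n/\log\log n)^{1/4})$. Planarity changes the answer. If the network stays planar when the reserves are drawn as lines to one extra node, the worst-case number is $\exp(n^{1/k+o(1)})$ with $k=\lfloor(\alpha+1)/2\rfloor$. For planar networks with reserves in arbitrary zones, $\exp(O(n^{1/k}\log n))$ inequalities achieve margin $O(k)$.**

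***Index Terms*—Multi-area reserve sizing, chance constraints, Gale–Hoffman inequalities, congestion approximators**

## I. Introduction

System operators who share reserves must ensure that, with high probability, the reserves can be delivered to the zones that need them. This is a two-stage chance constraint: reserves are chosen first, and flows are chosen once the imbalances are known. Cho and Papavasiliou [1] project out the flows and apply the one-stage integer programming techniques of [2]. They solve a ten-zone Nordic instance to optimality in this way. Their projection has inequalities for every connected set of zones, and they stress that performance depends on the number of inequalities inside the chance constraint.

These inequalities go back to Gale [3] and Hoffman [4], and their redundancy is studied in [5], [6]. An exact description can be exponentially long. An operator, however, may accept a safety margin in return for a short description. Whether projection can scale therefore depends on the size of *approximate* descriptions.

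The literature on congestion approximators gives grounds for hope. Räcke [7] shows that, in any undirected network, polynomially many cuts certify feasibility up to a factor $O(\log n)$. Such families underlie fast maximum flow algorithms [8], [9]. For the cuts of a single tree, the optimal factor is $\Theta(\log n)$; see [10] and its references. That lower bound uses the tree structure. It does not say how many cuts, or how many general inequalities, would give a constant factor.

Our main result is that in the worst case the number is $2^{\Omega(n)}$ for every constant factor. Up to the constant in the exponent, one cannot improve on listing all subsets. The proof constructs a random imbalance that can never be balanced, even with the margin, although each valid inequality detects it with only exponentially small probability.

We then show that planar networks behave differently. When the network including its reserves is planar, the exponent drops exactly at the odd integers. A margin below 3 can require $2^{\Omega(n)}$ inequalities, a margin of 3 requires about $\exp(\sqrt n)$, a margin of 5 about $\exp(n^{1/3})$, and so on.

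Several ingredients come from earlier work. The general lower bound uses a coset geometry of the kind introduced for high-dimensional expansion by Kaufman and Oppenheim [11], analyzed through angles between invariant subspaces as in [12]. Ebrahimnejad and Oveis Gharan [13] recently used sparse high-dimensional expanders to refute a conjecture of Steurer related to sparsest cut. Their examples concern vector systems and vertex expansion, and the exponent $1/4$ appears there too. Our additional ingredient is a network of ordinary lines that acts as a capacity shared among many directions. It is inspired by the non-extension argument of Johnson and Lindenstrauss [14] and its connection with cuts [15]. The planar results use diamond graphs [16], shortcuts of dual cycles (compare [17]), random partitions [18]–[20] and the sampling of Thorup and Zwick [21].

Section II defines approximate descriptions. Section III treats general networks, and section IV treats planar and minor-free networks. Section V returns to reserve sizing, and section VI concludes.

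## II. Problem Formulation

Let $\mathcal G(Z,E)$ be a connected simple graph with $n\ge2$ zones. Line $e$ has capacity $T_e>0$ in each direction. Zone $z$ holds reserve $r_z\ge0$ in each direction, and $r\neq0$. The imbalances that can be balanced form the polytope

$$P=\Big\{\delta\in\mathbb R^Z:\ \exists(p,f)\text{ with } p_z+\delta_z=\!\!\sum_{e=(z,\cdot)}\!f_e-\!\!\sum_{e=(\cdot,z)}\!f_e,\ \ |p_z|\le r_z,\ \ |f_e|\le T_e\Big\}.$$

Multiplying all reserves and line capacities by $\alpha$ turns $P$ into $\alpha P$.

The *augmented graph* $\hat{\mathcal G}$ has an extra node $o$, joined to each zone with $r_z>0$ by an edge of capacity $r_z$. Write $c_{uv}$ for its edge capacities. We extend each $\varphi\in\mathbb R^Z$ by $\varphi(o)=0$ and put

$$\|\varphi\|=\sum_{uv}c_{uv}|\varphi(u)-\varphi(v)|,\qquad \operatorname{cap}(S)=\|\mathbf 1_S\|.$$

Maximizing over each $p_z$ and $f_e$ separately gives

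$$\max_{\delta\in P}\langle\delta,\varphi\rangle=\|\varphi\|.\tag{1}$$

An *area* is a nonempty set of zones that is connected in $\mathcal G$. Write $\delta(S)=\sum_{z\in S}\delta_z$. The projection of [1] describes $P$ by the inequalities

$$|\delta(S)|\le\operatorname{cap}(S)\qquad\text{for all areas }S.\tag{2}$$

### A. Approximate Descriptions

*Definition 2.1 (Description with Margin):* An *$\alpha$-description* is a finite system of linear inequalities in $\delta$ whose solution set $Q$ satisfies $P\subseteq Q\subseteq\alpha P$. The least number of inequalities in such a system is $N(\alpha)$. A family $\mathcal F$ of areas is *$\alpha$-sufficient* if (2), restricted to $\mathcal F$, is an $\alpha$-description. In that case $N(\alpha)\le2|\mathcal F|$.

Auxiliary variables are excluded, since the purpose of the projection is to remove the second stage.

*Example 1 (Description with Margin):* Take two zones with unit reserves, joined by a unit line. All three areas have capacity 2. The inequalities for the two singletons imply $|\delta_1+\delta_2|\le4$, so the singletons are 2-sufficient.

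*Definition 2.2 (Hidden Imbalance):* A random vector $\delta$ is *$(\alpha,\eta)$-hidden* if $\Pr\{\delta\in\alpha P\}=0$ and

$$\Pr\{\langle\delta,\varphi\rangle>\|\varphi\|\}\le\eta\qquad\text{for every fixed }\varphi\in\mathbb R^Z.$$

### B. Two Tools

*Lemma 2.1:* If an $(\alpha,\eta)$-hidden imbalance exists, then $N(\alpha)\ge1/\eta$.

*Proof.* By (1), each inequality $\langle\delta,\varphi\rangle\le b$ of an $\alpha$-description has $b\ge\|\varphi\|$. It is therefore violated with probability at most $\eta$. With probability one, at least one of them is violated. Q.E.D.

*Lemma 2.2:* Let $\Psi\subset\mathbb R^Z$ be finite. Suppose that every area $S$ has a representation $\mathbf 1_S=\sum_{\psi\in\Psi}\lambda_\psi\psi$ whose *cost* $\sum_\psi|\lambda_\psi|\,\|\psi\|$ is at most $\alpha\operatorname{cap}(S)$. Then some $\alpha$-sufficient family has at most $n|\Psi|$ members.

*Proof.* For a function $\psi$, consider the connected components of the sets $\{\psi>t\}$ and $\{\psi<-t\}$, $t\ge0$. There are at most $n$ of them, since each is determined by any zone at which $|\psi|$ is smallest on it. We have

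$$\psi=\int_0^\infty(\mathbf 1_{\psi>t}-\mathbf 1_{\psi<-t})\,dt,\qquad\|\psi\|=\int_0^\infty(\operatorname{cap}\{\psi>t\}+\operatorname{cap}\{\psi<-t\})\,dt,$$

and capacity is additive over components. Hence (2) for these components implies $|\langle\delta,\psi\rangle|\le\|\psi\|$.

Take the components of all $\psi\in\Psi$. Their inequalities imply $|\delta(S)|\le\alpha\operatorname{cap}(S)$ for every area, so $\delta\in\alpha P$. Q.E.D.

We also use the bounded differences inequality [22]. If changing the $v$-th of several independent inputs changes a function by at most $b_v$, then the function exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/\sum_v b_v^2)$.

## III. General Networks

*Theorem 3.1:* There is an absolute constant $C$ with the following property. Let $\alpha\ge2$ and $c_\alpha=\exp(-C\alpha^4\log\alpha)$. For every $n\ge1/c_\alpha$, some $n$-zone network has an $(\alpha,e^{-c_\alpha n})$-hidden imbalance. In particular, this network satisfies
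$$N(\alpha)\ge e^{c_\alpha n}.$$

Choosing $\alpha$ so that $c_\alpha=n^{-\gamma/2}$ gives the following.

*Corollary 3.2:* Fix $\gamma\in(0,1)$. For all large $n$ there is an $n$-zone network on which every $\alpha$-description with at most $\exp(n^{1-\gamma})$ inequalities has $\alpha=\Omega_\gamma\big((\log n/\log\log n)^{1/4}\big)$.

### A. Two Building Blocks

The network consists of many $k$-dimensional boxes glued along their faces. Each box receives a bounded imbalance pattern that depends on $k$ random signs. A small collection of boxes can dispose of its patterns, because each box can push its pattern through one face and dilute it among its neighbors. When all boxes are loaded, the signs determine a function that certifies an overload of order $\sqrt k$.

Let $k\ge3$, $[k]=\{1,\dots,k\}$ and $\Omega=\{-1,1\}^k$. Define $U:\mathbb R^k\to\mathbb R^\Omega$ by $(Ux)(\omega)=\langle x,\omega\rangle$, and let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$.

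*Definition 3.1 (Template):* A *template* is a finitely supported nonnegative weight $w$ on pairs of points of $\mathbb R^\Omega$. For $\varphi:\mathbb R^\Omega\to\mathbb R$ put
$$[\varphi]_w=\sum_{u,v}w(u,v)\,|\varphi(u)-\varphi(v)|.$$
The *width* of $w$ at $\omega\in\Omega$ is $\sum_{u,v}w(u,v)|u(\omega)-v(\omega)|$. Translating a template does not change its widths.

The first claim gives a template of bounded width that can carry a unit displacement in any one of $k$ directions. Using separate lines for the $k$ directions would give width $k$.

*Claim 3.1.1:* There are a template $w$ and a random point $Y\in\mathbb R^\Omega$, both with support of size $\exp(O(k^2\log k))$, such that all widths of $w$ are at most 5, $|Y(\omega)|\le2k^4$ for all $\omega$, and
$$|\mathbb E\varphi(Y+Ue_i)-\mathbb E\varphi(Y)|\le[\varphi]_w\qquad\text{for all }\varphi\text{ and all }i\in[k].\tag{3}$$

The second claim gives the gluing pattern. Put $\theta=1/(k(k+1))$.

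*Claim 3.1.2:* There are a prime $q=O(k^6)$ and a sequence of finite groups $\Gamma$, each generated by distinct subgroups $A_1,\dots,A_k$ of order $q$, with the following properties.

(a) Any $k-1$ of the subgroups generate a group of order at most $q^{k^2}$.

(b) The orders of the groups tend to infinity. The first is at most $q^{2k^2}$, and the ratio of consecutive orders lies in $[1,q^{k^2}]$.

(c) Let $D\subseteq\Gamma$ with $|D|<(\theta/2)^k|\Gamma|$. Then each $g\in D$ can be assigned to one of the cosets $gA_1,\dots,gA_k$ so that no coset receives more than $\theta q$ elements.

The claims are proved in Appendices A and B.

### B. Proof of Theorem 3.1

Let $k=\lceil(109\alpha)^2\rceil$ and $L=2k^5$, and take a group $\Gamma$ from Claim 3.1.2. A coset $\tau=gA_i$ is called a *panel of type $i$*. Let $X$ be uniform on the box $\mathcal X=\{0,\dots,L-1\}^k$ and independent of $Y$. Let $X^i$ be $X$ with its $i$-th coordinate set to zero.

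*1) The network.* Let $V\subset\mathbb R^\Omega$ consist of the points $Ux+u$, where $x\in\mathcal X$ and $u$ is a value of $Y$ or a point used by $w$. There is a zone $(g,v)$ for each $g\in\Gamma$ and $v\in V$. There is also a zone $(\tau,x)$ for each panel $\tau$ of type $i$ and each $x\in\mathcal X$ with $x_i=0$. The number of zones is at most $W|\Gamma|$, where $W=\exp(O(k^2\log k))$ depends only on $k$.

For a function $\varphi$ on the zones, define

$$|\varphi|_g=\mathbb E\,[\varphi(g,UX+\cdot\,)]_w+\frac1L\sum_{i=1}^k\mathbb E\,\big|\varphi(g,UX^i+Y)-\varphi(gA_i,X^i)\big|,\qquad|\varphi|=\sum_{g\in\Gamma}|\varphi|_g.\tag{4}$$

Thus $|\varphi|$ is a nonnegative combination of terms $|\varphi(z)-\varphi(z')|$. We join distinct zones $z,z'$ by a line whose capacity is the total coefficient of this term, whenever it is positive. Reserves are added in step 6.

*2) Oscillations.* Fix $\varphi$. For $g\in\Gamma$ and a panel $\tau$ of type $i$, put

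$$f_g(x)=\mathbb E\varphi(g,Ux+Y),\qquad m_g=\min_{b\in\mathbb R}\mathbb E|f_g(X)-b|,\qquad m_\tau=\min_{b\in\mathbb R}\mathbb E|\varphi(\tau,X^i)-b|.$$

By (3), $|f_g(x+e_i)-f_g(x)|\le[\varphi(g,Ux+\cdot)]_w$ whenever $x,x+e_i\in\mathcal X$. Sum this along the row of $\mathcal X$ through $X$ in direction $i$. The range of $f_g$ on that row then has expectation at most $L$ times the first term of $|\varphi|_g$.

This has two consequences. First, resampling the coordinates of $X$ one at a time gives

$$m_g\le kL|\varphi|_g.\tag{5}$$

Second, let $\tau=gA_i$. Passing from $X$ to $X^i$ and then using the second term of $|\varphi|_g$ gives $\mathbb E|f_g(X)-\varphi(\tau,X^i)|\le L|\varphi|_g$. Hence

$$|m_g-m_\tau|\le L|\varphi|_g\qquad(g\in\tau).\tag{6}$$

Each panel has $q$ elements, so (5) and (6) give $q\,m_\tau\le(k+1)L\sum_{g\in\tau}|\varphi|_g$. Each $g$ lies in $k$ panels. For any $D\subseteq\Gamma$ with $|D|<(\theta/2)^k|\Gamma|$, the assignment of Claim 3.1.2(c) therefore yields

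$$\sum_{g\in D}m_g\le L|\varphi|+\theta q\sum_\tau m_\tau\le L|\varphi|+\theta k(k+1)L|\varphi|=2L|\varphi|.\tag{7}$$

*3) The imbalance.* For each $i$, give every left coset of $\langle A_j:j\ne i\rangle$ a uniform random sign. All these signs are independent. Let $y_i(g)$ be the sign of the coset containing $g$, so that $y(g)\in\Omega$. Each sign affects at most $q^{k^2}$ elements $g$. On a panel of type $i$, every $y_j$ with $j\neq i$ is constant.

Let $\bar x$ be the center of $\mathcal X$, and set $\operatorname{sgn}0=0$. We define $\delta$ as the linear functional

$$\langle\delta,\varphi\rangle=\frac1{3L}\sum_{g\in\Gamma}\xi_g,\qquad\xi_g=\mathbb E_X\big[\operatorname{sgn}\langle y(g),X-\bar x\rangle\,f_g(X)\big].$$

The sign factor has mean zero over $X$, so $|\xi_g|\le m_g$. It is odd in $y$, so for fixed $\varphi$ the variable $\xi_g$ has mean zero over the signs.

*4) A fixed inequality is rarely violated.* Fix $\varphi$. If $|\varphi|=0$, then $\langle\delta,\varphi\rangle=0$ by (5). Otherwise let $a=\lfloor\frac12(\theta/2)^k|\Gamma|\rfloor$, which will be at least 1. Let $D$ consist of $a$ elements with the largest values of $m_g$.

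By (7), $\sum_{g\in D}\xi_g\le2L|\varphi|$ for all signs, and $m_g\le2L|\varphi|/a$ outside $D$. Together with (5), this gives
$$\sum_{g\notin D}m_g^2\le2kL^2|\varphi|^2/a.$$

Changing a sign $v$ changes $\sum_{g\notin D}\xi_g$ by at most $b_v=2\sum m_g$, where the sum is over the affected $g\notin D$. Each $g$ is affected by $k$ signs. By Cauchy–Schwarz,
$$\sum_vb_v^2\le4kq^{k^2}\sum_{g\notin D}m_g^2\le8k^2q^{k^2}L^2|\varphi|^2/a.$$
The bounded differences inequality now gives

$$\Pr\{\langle\delta,\varphi\rangle>|\varphi|\}\le\Pr\Big\{\sum_{g\notin D}\xi_g>L|\varphi|\Big\}\le\exp\Big(-\frac a{4k^2q^{k^2}}\Big).\tag{8}$$

*5) Every realization overloads the network.* Given the signs, define
$$\varphi_y(g,v)=v(y(g)),\qquad\varphi_y(gA_i,x)=\langle y(g),x\rangle.$$
The second expression does not depend on the representative $g$, because $x_i=0$.

The first term of $|\varphi_y|_g$ is the width of $w$ at $y(g)$, so it is at most 5. The second is at most $k\cdot2k^4/L=1$. Hence $|\varphi_y|\le6|\Gamma|$.

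For this function, $f_g(x)$ equals $\langle y(g),x\rangle$ plus a constant. The coordinates of $X-\bar x$ are independent and symmetric, with mean absolute value $L/4$. Khintchine's inequality [23] states that $\mathbb E|\sum_i\pm t_i|\ge(\sum_it_i^2/2)^{1/2}$ for independent uniform signs. Applying it conditionally on the absolute values gives

$$\xi_g=\mathbb E|\langle y(g),X-\bar x\rangle|\ge\frac1{\sqrt{2k}}\sum_{i=1}^k\mathbb E|X_i-\bar x_i|\ge\frac{L\sqrt k}6.$$

Consequently,

$$\langle\delta,\varphi_y\rangle\ge\frac{\sqrt k}{18}|\Gamma|>6\alpha|\Gamma|\ge\alpha|\varphi_y|.\tag{9}$$

*6) Completion.* Choose the last group of the sequence with $W|\Gamma|\le n$. For large $C$ it exists, and $|\Gamma|>n/(Wq^{k^2})$. Since $k^2\log k=O(\alpha^4\log\alpha)$, taking $C$ large also ensures $a\ge1$ and $a/(4k^2q^{k^2})\ge c_\alpha n$.

Add zones with zero imbalance until there are $n$, and extend each $\varphi_y$ by zero. Add lines of capacity $\varepsilon$ to make the graph connected, and give every zone reserve $\varepsilon$. Then $\|\varphi\|\ge|\varphi|$ for all $\varphi$, so (8) holds with $\|\varphi\|$ in place of $|\varphi|$ on the left. There are finitely many sign vectors, so for small $\varepsilon>0$ inequality (9) gives $\langle\delta,\varphi_y\rangle>\alpha\|\varphi_y\|$ for all of them. By (1), $\delta$ never lies in $\alpha P$. Thus $\delta$ is $(\alpha,e^{-c_\alpha n})$-hidden, and Lemma 2.1 applies. Q.E.D.

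## IV. Planar and Minor-Free Networks

### A. The Exact Exponent in the Planar Case

We first assume that $\hat{\mathcal G}$ is planar. This holds when $\mathcal G$ is outerplanar, and more generally when $\mathcal G$ is planar and the zones holding reserves lie on one face.

*Theorem 4.1:* Let $k\ge1$ be an integer.

(a) If $\hat{\mathcal G}$ is planar, there is a $(2k-1)$-sufficient family of $\exp(O(n^{1/k}\log n))$ areas.

(b) If $1\le\alpha<2k+1$, there is $c=c(\alpha,k)>0$ such that, for all large $n$, some $n$-zone network with planar $\hat{\mathcal G}$ has an $(\alpha,\exp(-cn^{1/k}))$-hidden imbalance.

Hence, for fixed $\alpha\ge1$, the largest value of $N(\alpha)$ over these networks is $\exp(n^{1/k+o(1)})$ with $k=\lfloor(\alpha+1)/2\rfloor$.

*Proof of (a).* The planar dual of $\hat{\mathcal G}$ has at most $2n$ vertices and $3n$ edges. Give each dual edge a length equal to the corresponding capacity.

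A closed dual walk $\Pi$ defines a winding function $\psi_\Pi$ with $\psi_\Pi(o)=0$. Its increment along an edge is the net number of times that $\Pi$ crosses the edge. Thus $\psi_\Pi$ depends linearly on the crossing numbers, and $\|\psi_\Pi\|\le\operatorname{len}(\Pi)$.

Fix one shortest path between each pair of dual vertices, including the trivial paths. A *segment* is one of these paths or a single dual edge, in either direction. There are at most $10n^2$ segments. Let $M=\lceil(2n)^{1/k}\rceil$, and let $\Psi$ contain the winding functions of all closed walks made of at most $M+1$ segments. Then $|\Psi|\le(10n^2)^{M+1}$.

The oriented boundary of an area $S$ splits into simple dual cycles. Their lengths sum to $\operatorname{cap}(S)$, and their winding functions sum to $\mathbf 1_S$. By Lemma 2.2, it suffices to represent the winding function of each such cycle $\Pi_0$ at cost at most $(2k-1)\operatorname{len}(\Pi_0)$.

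The cycle $\Pi_0$ has at most $M^k$ edges. Suppose that $\Pi_j$ has at most $M^{k-j}$ segments. Divide it into at most $M^{k-j-1}$ runs of at most $M$ consecutive segments. Replace each run by the fixed shortest path between its ends, and call the result $\Pi_{j+1}$. Then $\operatorname{len}(\Pi_{j+1})\le\operatorname{len}(\Pi_j)$.

Each run, followed by its reversed replacement, defines a member of $\Psi$. These members sum to $\psi_{\Pi_j}-\psi_{\Pi_{j+1}}$, at cost at most $2\operatorname{len}(\Pi_0)$. After $k-1$ rounds, $\psi_{\Pi_{k-1}}$ itself belongs to $\Psi$ and costs at most $\operatorname{len}(\Pi_0)$. Q.E.D.

*Proof of (b).* Choose $\varepsilon\in(0,1]$ with $(1+\varepsilon)\alpha<2k+1$. Put $L=\lceil4k/\varepsilon\rceil$ and $M=\lfloor n^{1/k}/L\rfloor$.

Let $D_0$ be a single edge $e_0$, directed towards $o$. Obtain $D_i$ from $D_{i-1}$ by replacing each edge with $M$ internally disjoint directed paths of $L$ edges. The augmented graph is $D_k$, with capacity $M^{-k}$ on every edge. It is planar and has at most $n$ zones. Pendant zones with zero imbalance bring the number to $n$.

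For a function $\varphi$ and an edge $e$ of any $D_i$, let $\Delta_e$ be the value at its tail minus the value at its head. Put $V_i=M^{-i}\sum_{e\in D_i}|\Delta_e|$. Then $V_0\le\dots\le V_k\le\|\varphi\|$.

Let $\mathcal R_i$ be the set of paths created in round $i$. On each path $\pi\in\mathcal R_i$ mark one edge $e(\pi)$ of $D_i$, uniformly and independently. Define $\delta$ by

$$(1+\varepsilon)\langle\delta,\varphi\rangle=\Delta_{e_0}+2\sum_{i=1}^kM^{-i}\sum_{\pi\in\mathcal R_i}\Delta_{e(\pi)}.\tag{10}$$

Given the marks, set $\varphi=1$ at the tail of $e_0$. Extend $\varphi$ round by round so that it changes along each path only at the marked edge, and give pendant zones the value of their neighbor. Then $\|\varphi\|=1$, and (10) equals $2k+1$. So $\delta\notin\alpha P$.

Now fix an arbitrary $\varphi$. For a path $\pi$ replacing an edge $e$, let $x_\pi=\sum_{e'\in\pi}|\Delta_{e'}|-|\Delta_e|\ge0$. The positive parts satisfy $\sum_{e'\in\pi}\Delta_{e'}^+=\Delta_e^++x_\pi/2$. Scaling them down gives numbers $u_{e'}\ge0$ with
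$$\sum_{e'\in\pi}u_{e'}=\Delta_e^+,\qquad\Delta_{e'}\le u_{e'}+x_\pi/2.$$
Since $M^{-i}\sum_{\pi\in\mathcal R_i}x_\pi=V_i-V_{i-1}$, expression (10) is at most $V_k+2\Xi$, where
$$\Xi=\sum_{i=1}^kM^{-i}\sum_{\pi\in\mathcal R_i}u_{e(\pi)}.$$

The terms of $\Xi$ are independent, and $\mathbb E\Xi\le kV_k/L\le\varepsilon V_k/4$. Their squared ranges sum to at most $\sum_iV_{i-1}^2/M\le kV_k^2/M$. A violation $\langle\delta,\varphi\rangle>\|\varphi\|$ requires $\Xi>\varepsilon V_k/2$, which has probability at most $\exp(-\varepsilon^2M/(8k))$. Q.E.D.

### B. Reserves in Arbitrary Zones

Reserves in interior zones can make $\hat{\mathcal G}$ nonplanar. The upper bound survives, with a larger constant in the margin.

*Theorem 4.2:* For every $h$ there is a constant $C_h$ with the following property. If $\mathcal G$ has no $K_h$ minor, then for any given reserves and any integer $k\ge1$ there exists a $C_hk$-sufficient family of $\exp(O(n^{1/k}\log n))$ areas.

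The proof is in Appendix C. It shows existence and does not give an efficient construction. Together with Theorem 4.1(b), it shows that the worst case over planar $\mathcal G$ is $N(\alpha)=\exp(n^{\Theta(1/\alpha)})$ for fixed $\alpha$ and large $n$.

## V. Consequences for Reserve Sizing

In the sizing problem of [1], upward and downward reserves $r^+,r^-$ are variables. The line limits $T^+,T^-$ may be random and may differ by direction. The two chance constraints contain the rows

$$\sum_{z\in S}r_z^+\ge-\delta(S)-I(S),\qquad\sum_{z\in S}r_z^-\ge\delta(S)-O(S),\tag{11}$$

where $I(S)$ and $O(S)$ are the import and export capacities of area $S$. Our model is a special case, so the lower bound carries over.

*Corollary 5.1:* Take the network, with reserves $r$ and capacities $T$, from Theorem 3.1.

(a) Suppose a linear system in $(r^+,r^-,\delta)$ holds whenever $\delta$ can be balanced with $(r^\pm,T)$, and implies that $\delta$ can be balanced with $(\alpha r^\pm,\alpha T)$. Then it has at least $e^{c_\alpha n}$ rows.

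(b) There is a distribution of imbalances under which $r^+=r^-=r$ satisfies each row of (11) with probability at least $1-e^{-c_\alpha n}$, while the probability of balancing the system with $(\alpha r,\alpha T)$ is zero.

*Proof.* In (a), fixing $r^\pm=r$ gives an $\alpha$-description. For (b), apply Definition 2.2 to $\varphi=\pm\mathbf 1_S$. Q.E.D.

Part (b) concerns rules that check the reliability of each area separately. Without assumptions on the network or the distribution, no constant margin makes such a rule safe, even if the permitted risk per area is $e^{-o(n)}$.

The upper bounds apply to all allocations within a fixed factor of a reference allocation.

*Corollary 5.2:* Let $\mathcal F$ be $\alpha$-sufficient for symmetric reference values $(\bar r,\bar T)$. Suppose that $\bar T\le T^\pm\le\kappa\bar T$ in every scenario, and restrict the allocations to $\bar r\le r^\pm\le\kappa\bar r$. Keeping only the rows of $\mathcal F$ in the two joint chance constraints, with risk levels $\epsilon^+$ and $\epsilon^-$, gives a relaxation of the restricted sizing problem. Once reserves and line limits are multiplied by $\kappa\alpha$, each solution of this relaxation balances the system with probability at least $1-\epsilon^+-\epsilon^-$.

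*Proof.* Deleting rows gives a relaxation. With the stated probability, all retained rows hold. Then $|\delta(S)|$ is at most $\kappa$ times the reference capacity of $S$, for each $S\in\mathcal F$. So $\delta$ can be balanced with $(\kappa\alpha\bar r,\kappa\alpha\bar T)$, and hence with any larger limits. Q.E.D.

## VI. Conclusion

On general networks, no constant margin reduces the projected balancing constraints to subexponential size. On planar networks with given symmetric limits it does, and for planar augmented graphs we have determined the exponent at every fixed margin. These results are asymptotic. The constants in Theorem 3.1 are large, and the theorem places no restriction on systems of the size studied in [1].

Two questions remain. For general networks and $\exp(n^{1-\gamma})$ inequalities, the best margin lies between $(\log n)^{1/4-o(1)}$ and $O(\log n)$. For planar networks with interior reserves, we know the exponent only up to a constant factor.

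## Appendix A: Proof of Claim 3.1.1

For $x\in\mathbb R^k$ and $B\subseteq\Omega$, let $x_B\in\mathbb R^\Omega$ agree with $Ux$ on $B$ and vanish elsewhere. Put $R=2k^3$. For $0\le j\le k$, define

$$s_j=R^{j+1},\qquad H_j\text{ uniform on }R^j\{0,\dots,R^2-1\}^k,\qquad\Lambda_j=R^j\{0,\dots,R^2+R-1\}^k.$$

For every $i$ and every integer $0\le t\le R$, the vector $H_j+tR^je_i$ lies in $\Lambda_j$ and takes each of its values with probability $R^{-2k}$. This will let the $k$ directions share lines.

For $|B|=2^j$, write
$$\partial_i\varphi=\mathbb E\varphi\big((H_j+s_je_i)_B\big)-\mathbb E\varphi\big((H_j)_B\big).$$
By induction on $j$ we construct a template $w_B$ with $|\partial_i\varphi|\le[\varphi]_{w_B}$ for all $i$ and $\varphi$. Its width will be zero outside $B$ and at most $\beta_js_j$ on $B$.

If $B=\{\omega\}$, then $(s_0e_i)_B=\pm s_0\mathbf 1_\omega$. For each value $h$ of $H_0$, add weight $R^{-2k}$ to both pairs $(h_B,h_B\pm s_0\mathbf 1_\omega)$. This gives $\beta_0=2$.

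For $j\ge1$, split $B$ into halves $B'$ and $B''$. Let $H',H''$ be independent copies of $H_{j-1}$, and put
$$\tilde\varphi(u)=\mathbb E\varphi(u+H'_{B'}+H''_{B''}).$$
We bound the two terms of $\partial_i\varphi=\partial_i(\varphi-\tilde\varphi)+\partial_i\tilde\varphi$ separately.

*First term.* The laws of $H_j$ and $H_j+s_je_i$ differ only on two slabs, each with $R^{2k-1}$ points. Hence
$$|\partial_i(\varphi-\tilde\varphi)|\le R^{-2k}\sum_{h\text{ in the slabs}}\mathbb E\,\big|\varphi(h_B)-\varphi(h_B+H'_{B'}+H''_{B''})\big|.$$
The sum of the right-hand sides over $i$ defines a template $w^{(1)}$ of total weight $2k/R$. The two points of each of its pairs agree outside $B$. At each $\omega\in B$ they differ by at most $kR^{j+1}=ks_j$. So the width of $w^{(1)}$ on $B$ is at most $2k^2s_j/R$.

*Second term.* Let $s=s_{j-1}=R^j$. Dividing the displacement $s_je_i$ into $R$ steps gives
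$$|\partial_i\tilde\varphi|\le R^{1-2k}\sum_{h\in\Lambda_j}\big|\tilde\varphi((h+se_i)_B)-\tilde\varphi(h_B)\big|.$$
In each summand, first replace $H''$ by $H''+se_i$, and then replace $H'$ by $H'+se_i$. By induction, the summand is at most
$$\mathbb E\,[\varphi(h_B+H'_{B'}+\cdot\,)]_{w_{B''}}+\mathbb E\,[\varphi(h_B+(H''+se_i)_{B''}+\cdot\,)]_{w_{B'}}.$$
Both $H'$ and $H''+se_i$ lie in $\Lambda_{j-1}$, with point masses $R^{-2k}$. Therefore
$$|\partial_i\tilde\varphi|\le R^{1-4k}\sum_{h\in\Lambda_j}\sum_{h'\in\Lambda_{j-1}}\Big([\varphi(h_B+h'_{B'}+\cdot\,)]_{w_{B''}}+[\varphi(h_B+h'_{B''}+\cdot\,)]_{w_{B'}}\Big).$$
The right-hand side does not depend on $i$, and it defines a template $w^{(2)}$. At each $\omega\in B$, at most one of $w_{B'},w_{B''}$ has nonzero width. So the width of $w^{(2)}$ is at most $(1+1/R)^{2k}\beta_{j-1}s_j$ on $B$, and it is zero elsewhere.

Set $w_B=w^{(1)}+w^{(2)}$. We may take $\beta_j=(1+1/R)^{2k}\beta_{j-1}+2k^2/R$, so
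$$\beta_k\le e^{2k^2/R}(2+2k^3/R)=3e^{1/k}<5.$$
The number of pairs starts at $R^{O(k)}$ and grows by a factor $R^{O(k)}$ at each of the $k$ levels. Finally, divide all points of $w_\Omega$ by $s_k$ to obtain $w$, and let $Y=UH_k/s_k$. Then $|Y(\omega)|\le kR=2k^4$, and (3) holds. Q.E.D.

## Appendix B: Proof of Claim 3.1.2

Choose a prime $q$ between $(4k/\theta)^2$ and $2(4k/\theta)^2$. Put $\lambda=2/\sqrt q\le\theta/(2k)$. For $m\ge3$, let $\Gamma$ be the group of $k\times k$ matrices over $\mathbb F_q[t]/(t^m)$ generated by
$$A_i=\{I+a\,t\,E_{i,i+1}:a\in\mathbb F_q\},\qquad i\in[k].$$
Here $E_{i,j}$ is a matrix unit, and indices are taken modulo $k$. For $J\subseteq[k]$, let $A_J=\langle A_i:i\in J\rangle$. We call its left cosets *$J$-cells*.

*1) Orders.* The group $A_{[k-1]}$ consists of upper unitriangular matrices whose $(i,j)$ entry lies in $\mathbb F_qt^{j-i}$. Together with cyclic symmetry, this gives (a).

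All elements of $\Gamma$ are congruent to $I$ modulo $t$, so $|\Gamma|\le q^{2k^2}$ for $m=3$. Reduction from $m+1$ to $m$ is onto, and its kernel has order at most $q^{k^2}$.

For distinct $a,b,c$, the commutator of $I+uE_{a,b}$ and $I+vE_{b,c}$ is $I+uvE_{a,c}$. It follows by induction that $I+t^\ell E_{i,i+\ell}\in\Gamma$ for all $i$ and all $\ell\ge1$ not divisible by $k$. In the induction step, split $\ell$ as $(\ell-1)+1$, or as $(\ell-2)+2$ if $k$ divides $\ell-1$. Thus $|\Gamma|\to\infty$ as $m\to\infty$, which proves (b).

*2) A spectral gap.* On real functions on $\Gamma$, let $\mathsf E_i$ denote averaging over $\{i\}$-cells, and let $Q_i=I-\mathsf E_i$. If $j\ne i\pm1$, then $A_i$ and $A_j$ commute, so $Q_iQ_j=Q_jQ_i\succeq0$.

If $j=i+1$, then $A_{\{i,j\}}$ consists of the $q^3$ matrices
$$I+atE_{i,i+1}+btE_{i+1,i+2}+ct^2E_{i,i+2}.$$
Its $\{i\}$-cells fix $(b,c)$, and its $\{j\}$-cells fix $(a,c-ab)$. These cells intersect as the points and the nonvertical lines of $\mathbb F_q^2$ do. Two distinct points lie on one such line if their first coordinates differ, and on none otherwise. It follows that the normalized incidence matrix has singular values $1$ (once), $q^{-1/2}$ and $0$.

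Hence the nonzero eigenvalues of $Q_i+Q_j$ are at least $1-q^{-1/2}$. Expanding $(Q_i+Q_j)^2\succeq(1-q^{-1/2})(Q_i+Q_j)$ gives
$$Q_iQ_j+Q_jQ_i\succeq-q^{-1/2}(Q_i+Q_j).$$
Each index has two cyclic neighbors, so $Q_J=\sum_{i\in J}Q_i$ satisfies $Q_J^2\succeq(1-\lambda)Q_J$. The kernel of $Q_J$ consists of the functions that are constant on $J$-cells. Thus $Q_J\succeq(1-\lambda)I$ on the mean-zero functions on any $J$-cell.

*3) A correlation bound.* Give a $J$-cell the uniform probability measure, and let $i\ne j$ lie in $J$. Let $f$ be constant on $(J\setminus i)$-cells and $f'$ constant on $(J\setminus j)$-cells. Assume that both have mean zero and variance one, and put $\sigma=\langle f,f'\rangle$.

Since $\mathsf E_if'=f'$, we have $\|\mathsf E_if\|_2\ge|\sigma|$. Likewise $\|\mathsf E_jf'\|_2\ge|\sigma|$. Therefore
$$2(1-\lambda)(1+\sigma)\le\langle f+f',Q_J(f+f')\rangle=\|Q_if\|_2^2+\|Q_jf'\|_2^2\le2(1-\sigma^2),$$
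which implies $\sigma\le\lambda$.

*4) Locally dense sets are large.* Suppose that $D\neq\emptyset$ and that every panel meeting $D$ contains at least $\theta q$ elements of $D$. For a $J$-cell $K$ that meets $D$, and for $i\in J$, let $u_i$ be the density of $K\cap DA_{J\setminus i}$ in $K$. We show by induction on $|J|$ that
$$u_i\ge\theta-(|J|-1)\lambda.\tag{B.1}$$

For $|J|=1$ this is the assumption. Otherwise, take $j\in J\setminus i$ and put $\theta'=\theta-(|J|-2)\lambda$. Apply the induction hypothesis inside each $(J\setminus i)$-cell of $K$ that meets $D$. It shows that $K\cap DA_{J\setminus i}\cap DA_{J\setminus j}$ has density at least $\theta'u_i$ in $K$. By symmetry, this density is also at least $\theta'u_j$. Step 3, applied to the two centered and normalized indicators, gives
$$\theta'\max(u_i,u_j)\le u_iu_j+\lambda\sqrt{u_iu_j}.$$
This inequality is immediate if one of the indicators is constant. Dividing by the maximum yields $\min(u_i,u_j)\ge\theta'-\lambda$, which proves (B.1).

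By (B.1), $|DA_{J\setminus i}|\ge(\theta/2)|DA_J|$. Removing the indices of $[k]$ one at a time gives $|D|\ge(\theta/2)^k|\Gamma|$.

*5) Assignment.* By step 4, any smaller nonempty set meets some panel in a positive number of elements that is less than $\theta q$. Assign these elements to that panel, delete them, and repeat. No panel is used twice, so (c) follows. Q.E.D.

## Appendix C: Proof of Theorem 4.2

We use the following theorem [18], [19]. For every $h$ there is a constant $\beta$ with the following property. Let $\rho$ be the shortest-path metric of a connected $K_{h+1}$-minor-free graph with positive edge lengths, and let $\Delta>0$. Then there is a random partition of the vertices into parts of $\rho$-diameter at most $\Delta$ that separates any $u,v$ with probability at most $\beta\rho(u,v)/\Delta$.

The graph $\hat{\mathcal G}$ has no $K_{h+1}$ minor. We may assume $k\le\lceil\log_2n\rceil$, since larger values of $k$ follow from that case.

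Let $\mathcal S$ be any nonempty collection of areas. We find $\exp(O(n^{1/k}\log n))$ functions that represent at least half of the sets $S\in\mathcal S$, each at cost $O_h(k)\operatorname{cap}(S)$. Starting with all areas and repeating at most $n+1$ times then proves the theorem, by Lemma 2.2.

*1) A metric.* Draw $S$ uniformly from $\mathcal S$, and put $\chi=\mathbf 1_S/\operatorname{cap}(S)$. Give each edge $uv$ of $\hat{\mathcal G}$ the length $\mathbb E|\chi(u)-\chi(v)|$ plus a sufficiently small positive number. The resulting metric satisfies
$$\mathbb E|\chi(u)-\chi(v)|\le\rho(u,v)\ \text{ for all }u,v,\qquad\sum_{uv}c_{uv}\rho(u,v)\le2.\tag{C.1}$$

*2) Landmarks.* Choose sets $Z\cup\{o\}=Z_0\supseteq\dots\supseteq Z_k=\{o\}$, and put $d_j(v)=\rho(v,Z_j)$. We require that, for all $v$ and all $j<k$,
$$|\{x\in Z_j:\rho(v,x)<d_{j+1}(v)\}|\le b=O(n^{1/k}\log n).\tag{C.2}$$
As in [21], for $j<k-1$ obtain $Z_{j+1}$ by keeping each zone of $Z_j$ with probability $n^{-1/k}$. Each such instance of (C.2) fails with probability at most $(1-n^{-1/k})^b$. For $j=k-1$, use $\mathbb E|Z_{k-1}|=n^{1/k}+1$ and Markov's inequality. A union bound shows that suitable sets exist, and we fix them.

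*3) Partitions.* Following [20], we construct random partitions $\mathcal P_j$, independently of $S$. Points of $Z_j$ are singletons. Draw $t$ uniformly from $[0,1)$. For $v\notin Z_j$, let $s(v)$ be the largest element of $2^{t+\mathbb Z}$ that is at most $d_j(v)$. Group these vertices by the value $s$, and divide each group using the partition above with $\Delta=s/8$.

The part containing $v$ has diameter at most $d_j(v)/8$. Moreover, with $d=\max(d_j(u),d_j(v))$,
$$d\cdot\Pr\{\mathcal P_j\text{ separates }u,v\}\le(16\beta+3)\rho(u,v).\tag{C.3}$$
This is trivial if $\rho(u,v)\ge d/2$. Otherwise, $s(u)\ne s(v)$ with probability at most $|\log_2(d_j(u)/d_j(v))|\le3\rho(u,v)/d$. If the two values agree, they exceed $d/2$, so the second step separates $u,v$ with probability at most $16\beta\rho(u,v)/d$.

Choose a representative of each part, and let $\pi_j$ map the part to a point of $Z_j$ nearest to that representative. Then $\rho(v,\pi_jv)\le\frac54d_j(v)$. Put $\varphi_j=\chi\circ\pi_j$, so that $\varphi_0=\chi$ and $\varphi_k=0$. By (C.1) and (C.3), $\mathbb E\|\varphi_j\|=O_h(1)$.

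*4) Local pieces.* For $j<k$, let $\psi_j=\varphi_j-\varphi_{j+1}$. For fixed partitions, (C.1) gives $\mathbb E_S|\psi_j(v)|\le3d_{j+1}(v)$.

Call a part of $\mathcal P_{j+1}$ *near* if it contains a vertex $v$ with $d_j(v)<d_{j+1}(v)/4$. Form $\mathcal Q_j$ by keeping the near parts and splitting the other parts according to $\mathcal P_j$. Vertices of the other parts have $d_{j+1}\le4d_j$. So (C.3) holds for $\mathcal Q_j$, with $d_{j+1}$ in place of $d_j$ and with five times the constant. Consequently,
$$\mathbb E\sum_{A\in\mathcal Q_j}\|\psi_j\mathbf 1_A\|\le\mathbb E\|\psi_j\|+\mathbb E\!\!\sum_{uv\text{ separated by }\mathcal Q_j}\!\!c_{uv}\big(|\psi_j(u)|+|\psi_j(v)|\big)=O_h(1).$$

Thus the representation $\chi=\sum_{j<k}\sum_{A\in\mathcal Q_j}\psi_j\mathbf 1_A$ has expected cost $O_h(k)$. Fix partitions for which this bound holds on average over $S$. By Markov's inequality, at least half of the sets in $\mathcal S$ have cost at most twice the bound.

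*5) Counting.* The map $\pi_{j+1}$ is constant on each $A\in\mathcal Q_j$. So is $\pi_j$, unless $A$ is near. If $A$ is near, with witness $v$ and $d=d_{j+1}(v)$, then each $u\in A$ satisfies
$$\rho(v,\pi_ju)\le\frac d8+\frac54\Big(\frac d4+\frac d8\Big)<d.$$
By (C.2), $\pi_j$ takes at most $b$ values on $A$. Hence $\operatorname{cap}(S)\,\psi_j\mathbf 1_A$ is determined by which of at most $b+1$ fixed vertices belong to $S$. In total, at most $k(n+1)2^{b+1}$ functions occur. Q.E.D.
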